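# The Price of Forgetting the Policy in ABC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact Bayesian posterior does not depend on the policy that collected the data, but Approximate Bayesian Computation (ABC) re-runs that policy in its simulator. We determine the cost of doing without it. The simulator is a black box that can only be run from the start. A test may reject a correct simulator with probability at most $\alpha$, whatever the simulator and the policy. The data are one long history, with divergence rate $D>0$ from the simulator and entropy rates $H_a$ and $H_x$ for its actions and discrete observations. With the policy, rejecting the simulator takes order $1/\alpha$ rollouts. Without it, the optimal number, over all adaptive tests tuned to the instance, is $\alpha^{-\kappa+o(1)}$, where

$$\kappa=1+\min\left\{\frac{H_x}{D},\ \frac{H_a+H_x/2}{D},\ \frac{H_a}{(D-H_a)_+}\right\}.$$

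When the initial observation is atomless, we also characterise the simulators that can be rejected given arbitrarily many episodes. The answer is the same as under arbitrary hidden confounding, although the policy sees only what is logged.

## 1 Introduction

In reinforcement learning, data are collected by a policy that reacts to what it observes. Likelihood-based inference can ignore this, because the policy cancels from Bayes' rule. Logs from a human operator or a discarded controller can therefore be analysed without a model of either.

Dimitrakakis and Tziortziotis (2013) introduced ABC reinforcement learning for problems that have a simulator but no likelihood. They noted that the cancellation is then lost, so that their sampler must store and re-run the entire policy. This leaves open whether a better statistic or sampler could restore it.

We show that for black-box simulators the loss is unavoidable, and we find its exact exponent. It depends on three information rates, and it is attained by one of three different acceptance rules.

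### 1.1 The setting

Actions lie in a finite set $\mathcal A$. Observations, which include rewards, lie in a standard Borel space $\mathcal X$. A history of length $t$ is $h_t=(x_0,a_1,x_1,\dots,a_t,x_t)$. An environment $\mu$ draws each observation, and a policy $\pi$ each action, as a function of the whole preceding history. The law of a history factorises as

$$P^\pi_\mu(h_t)=L_\mu(h_t)\,\pi(h_t),$$

where the likelihood $L_\mu$ is the product of the observation probabilities and $\pi(h_t)$ is the product of the action probabilities. For general $\mathcal X$, we regard $L_\mu$ as a measure on histories of each length.

The real environment is $\nu$, and the *log* is an infinite history drawn from $P=P_\nu^\pi$. A candidate simulator $\mu$ is to be examined. The likelihood ratio $\Lambda_t=(dL_\nu/dL_\mu)(h_t)$, taken to be infinite on the singular part, does not involve $\pi$.

The analyst uses the simulator through *rollouts*: it names a policy and receives a fresh history, of any length. It cannot set the random seed, inspect the internal state, or restart in the middle of a history.

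### 1.2 Related work and our contribution

The ABC approach to reinforcement learning has recently been continued by Masini et al. (2026). Simulation budgets for likelihood-free inference are studied by Gerber and Polyanskiy (2024) and Frazier et al. (2024), in settings with no unknown policy. Jajoo (2026) proves lower bounds under history-dependent logging, but for the real data needed to evaluate another policy. Bias caused by feedback is a classical concern in system identification (Forssell and Ljung, 1999).

Two lines of work are closest. Robins and Ritov (1997) showed that ignoring the sampling design prevents uniformly consistent estimation with continuous covariates, and Shah and Peters (2020) proved a related impossibility for conditional independence tests. Our result for atomless observations shares their idea of hiding information in a continuous variable, and uses a resampling device familiar from distribution-free inference (Barber, 2020). Separately, Cornish et al. (2023) use longitudinal versions of the bounds of Manski (1990) to falsify simulators from confounded logs. We show that, for a black box with an atomless initial observation, bounds of this kind are all that is available even *without* confounding.

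Our main contribution is the exponent $\kappa$. To our knowledge, no such characterisation was known. The upper bounds use an $\ell_2$ test in the style of Chan et al. (2014) and a correction related to the description-length bounds of Dwork et al. (2015). The lower bound follows the mixture method (Ingster and Suslina, 2003) and uses fractional moments on a tree (Kahane and Peyrière, 1976). Its new ingredients are a perturbation of the simulator that is cancelled at many scales, and a supermartingale that controls fully adaptive analysts.

Section 2 states the results and Section 3 gives the acceptance rules. Section 4 contains examples and Section 5 concludes. All proofs are in the appendix.

## 2 Likelihood-free inference and the policy

The basic step of ABC is to accept or reject a candidate simulator. We ask that this step rarely discard a correct one.

**Definition 2.1.** A *policy-free test* with budget $N$ reads the log, requests at most $N$ rollouts, and accepts or rejects. It may be randomised and adaptive. It is *$\alpha$-sound* if, for every environment $\mu'$ and policy $\pi'$, it rejects with probability at most $\alpha$ when the black box is $\mu'$ and the log has law $P^{\pi'}_{\mu'}$. Its *power* is its probability of rejecting when the black box is $\mu$ and the log has law $P$. Let $N^*(\alpha)$ be the least budget of an $\alpha$-sound test with power at least $1/2$.

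As in the Neyman–Pearson lemma, a test may be designed with $(\mu,\nu,\pi)$ in mind. It may thus use an ideal statistic and a correct guess of the policy, but it must remain sound when its guesses are wrong.

**Assumption 2.1.** There are constants $D\in(0,\infty)$ and $H_a$ such that, $P$-almost surely,

$$\tfrac1t\ln\Lambda_t\to D,\qquad -\tfrac1t\ln\pi(h_t)\to H_a .$$

In addition, one of the following holds.

- *Discrete case.* $\mathcal X$ is countable, and $-\frac1t\ln L_\nu(h_t)$ converges almost surely to a constant $H_x<\infty$.
- *Atomless case.* The law of $x_0$ has no atoms under $\mu$ or $\nu$. We then set $H_x=\infty$.

The limits exist, for example, for ergodic finite Markov decision processes under a stationary policy, when $\mu$ allows every transition and initial state that $\nu$ does.

### 2.1 Inference with the policy

If the logging policy can be run in the simulator, a Monte Carlo test (Dwass, 1957) is optimal.

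**Remark 2.1.** Under Assumption 2.1, if the test is also given the logging policy, the least budget lies between $1/(2e\alpha)-1$ and $\lceil1/\alpha\rceil$.

This cost does not depend on $D$. A small discrepancy calls for a longer log, but for no more rollouts.

### 2.2 Inference without the policy

**Theorem 2.1.** Under Assumption 2.1,

$$\lim_{\alpha\to0}\frac{\ln N^*(\alpha)}{\ln(1/\alpha)}=\kappa:=1+\min\left\{\frac{H_x}{D},\ \frac{H_a+H_x/2}{D},\ \frac{H_a}{(D-H_a)_+}\right\},$$

where the last term is infinite if $D\le H_a$. In the atomless case with $D<H_a$, we have $N^*(\alpha)=\infty$ for all small $\alpha$.

Forgetting the policy therefore leaves the exponent unchanged exactly when $H_a=0$ or $H_x=0$. For fixed positive entropy rates, the exponent diverges as $D\to0$, even though the log is infinitely long.

The obstacle is that random-looking actions can serve as a password. A black box might behave like $\nu$ when the actions follow a secret function of the observations, and like $\mu$ otherwise. The log reveals that function along one path only, and the analyst must rule out every such explanation.

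The theorem also limits posterior approximations. Consider a policy-free procedure that takes two black boxes with equal prior weights and outputs a distribution $\hat\xi$ on them. Call it *honest* if, for every pair of environments, every policy and every $\alpha<1/2$, it gives the true model weight at most $\alpha$ with probability at most $\alpha$. The exact posterior given any statistic has this property.

**Corollary 2.1.** Under Assumption 2.1, an honest policy-free procedure run on $\{\mu,\nu\}$ needs at least $\alpha^{-\kappa+o(1)}$ rollouts to reach $\hat\xi(\mu)\le\alpha$ with probability $1/2$ under $P$. If $\kappa=\infty$, no polynomial budget suffices.

### 2.3 Many episodes

Now let the log consist of $m$ independent episodes, of a common finite or infinite length, collected by one policy. Soundness is defined as before.

**Theorem 2.2.** Suppose that $x_0$ is atomless under $\mu$. If

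$$\pi(h_t)\,\Lambda_t\le1\quad\text{for all }t,\ P\text{-almost surely},\tag{2.1}$$

then every $\alpha$-sound policy-free test has power at most $\alpha$, for all $m$ and $N$. Otherwise, there are $\alpha$-sound policy-free tests with power $1-\alpha$ and $m,N=O(\ln(1/\alpha))$, where the constant depends on the instance.

So a simulator can be rejected only if the likelihood ratio can exceed the inverse probability of the logged actions. The proof shows that (2.1) holds exactly when the log could come from $\mu$ under a controller that knows the outcome of every action sequence in advance.

**Corollary 2.2.** Let $\xi$ be a prior on countably many simulators with a common atomless initial law, whose one-step kernels are pairwise within a factor $|\mathcal A|$ of each other. Let one of them generate the log under uniformly random actions. Suppose a policy-free procedure with a finite budget returns a set $C$ of models, and that its $\xi$-averaged coverage is at least $1-\alpha$ for all black boxes and policies. Then $\mathbb E\,\xi(C)\ge1-\alpha$, however many episodes are logged.

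In other words, its credible sets are no smaller than those obtained by ignoring the data.

## 3 Policy-free acceptance rules

Each term of $\kappa$ corresponds to a rule. All three read the first $T$ steps of the log and use a set $G$ of histories that are typical for $P$.

Two of the rules run a deterministic policy $\phi$ fitted to the log. Write $\pi$ as a deterministic function of the history and of independent uniform variables $U_1,\dots,U_T$, one for each step. Draw these variables conditionally on producing the logged actions along $h_T$, and let $\phi$ be the resulting policy.

**Algorithm 1 (policy-free acceptance).** If $h_T\notin G$, accept. Otherwise, apply one of the following rules, chosen in advance.

- **Matching.** Run the logged actions $N$ times. Reject if no rollout reproduces $h_T$.
- **Collisions.** Run $\phi$ repeatedly. Use the counts of repeated rollouts to test whether the black box has the same law on $G$ as $\mu$. Reject if it passes this test.
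- **Replay.** Run $\phi$ $N$ times. Reject if no rollout falls in $G$.

Matching certifies directly that the log has small likelihood, and pays for the entropy of the observations. Collisions verify a conjectured likelihood, and pay for half of that entropy plus that of the actions. Replay pays only for the actions, but each nat of action entropy also cancels a nat of evidence.

The rules use $\pi$ only as a predictor of actions. Any predictor whose log-loss rate on the log is $H_a$ gives the same exponents, by the same proofs.

## 4 Examples

Take binary actions and observations. Under $\nu$ the observations are fair coin flips. Under $\mu$ each observation equals the last action with probability $\frac12+\delta$, so that $D=-\frac12\ln(1-4\delta^2)$. For $\delta=0.1$ we obtain the following.

| Observations | Logging policy | $\kappa$ | Best rule |
|---|---|---|---|
| The bit | One action with probability $0.999$ | $\approx1.6$ | Replay |
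| The bit | Uniform | $\approx35$ | Matching |
| The bit and seven irrelevant fair bits | Uniform | $\approx171$ | Collisions |
| The bit, with $x_0$ uniform on $[0,1]$ | Uniform | $\infty$ | None |

With the policy available, the exponent is 1 in every row. The effect also appears at fixed levels.

**Proposition 4.1.** Let $\mathcal X$ be countable. Suppose every action has conditional probability at most $\rho<1$ under $\pi$, and so does every observation after $x_0$ under $\mu$. Let $\Delta_T$ be the total variation distance between $P^\pi_\mu$ and $P^\pi_\nu$ on histories of length $T$. Then every $\alpha$-sound policy-free test has power at most $\alpha+\Delta_T+N(T+1)\rho^{T-1}$.

For the coin with uniform actions, take $T=\lfloor1/(8D)\rfloor$, so that $\Delta_T\le1/4$ by Pinsker's inequality. At level $0.05$, twenty rollouts suffice with the policy. Without it, $e^{\Omega(1/\delta^2)}$ are needed as $\delta\to0$.

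## 5 Conclusion

For black-box simulators, the dependence of ABC on the logging policy cannot be removed for free by any choice of statistic or sampler. Theorem 2.1 gives its price for a single long history. Theorem 2.2 shows that, with an atomless initial observation, more episodes need not help at all.

The lower bounds concern procedures that are valid for all simulators and use only rollouts from the start. They do not apply to an analyst who can rely on structure, such as a Markov property with resets to logged states. The upper bounds use a statistic tuned to the instance, and we have not addressed how to find one. The corresponding exponents for simulators with seeds or checkpoints remain open.

## A Collected proofs

Let $n=\ln(1/\alpha)$ and $T=\lceil\tau n\rceil$, where the constant $\tau$ is chosen in each proof. We write $X\lesssim Y$ if $X\le e^{o(n)}Y$, uniformly over histories, policies and indices. Factors polynomial in $T$ and $|\mathcal A|$ are thus absorbed. A history is *on* a deterministic policy if it contains only actions chosen by that policy. A history counts as a prefix of itself.

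Let $G_t$ be the set of histories $g_t$ such that, for all $i\le t$, the quantities

$$|\ln\Lambda_i-Di|,\qquad|\ln\pi(g_i)+H_ai|,\qquad|\ln L_\nu(g_i)+H_xi|$$

are at most $\varepsilon_nn$. The third condition is omitted in the atomless case. By Assumption 2.1, we can choose $\varepsilon_n\to0$ so that $P(G_T)\to1$. In the discrete case each $G_t$ is finite.

### Proof of Remark 2.1

Let $B=\{\Lambda_t>e^{Dt/2}\}$. Run the logging policy $N=\lceil1/\alpha\rceil$ times, and reject if the log is in $B$ but no rollout is. The level is at most $\max_xx(1-x)^N\le1/N$. The power tends to one as $t\to\infty$, since $P(B)\to1$ and $P^\pi_\mu(B)\le e^{-Dt/2}$.

Conversely, let $\tilde\mu$ behave throughout a run as $\nu$ with probability $1/(N+1)$, and as $\mu$ otherwise. Under $(\tilde\mu,\pi)$, with probability at least $1/(e(N+1))$, the log comes from $\nu$ and all rollouts come from $\mu$. Hence $\alpha\ge1/(2e(N+1))$. ∎

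### Proof of Theorem 2.1: upper bounds

Put $G=G_T$ and $M=\sup_G1/\pi(g)\lesssim e^{H_aT}$. In the discrete case, put $K=\max_G1/L_\nu(g)\lesssim e^{H_xT}$.

To check soundness, fix any $(\mu',\pi')$. The law of $h_T$ is at most $L_{\mu'}$. Given $h_T\in G$, the variables $U$ have density $\mathbb 1\{h_T\text{ on }\phi\}/\pi(h_T)$. Hence, for $B\subseteq G$ and any function $\psi\ge0$,

$$\mathbb E\big[\mathbb 1\{h_T\in B\}\psi(\phi)\big]\le M\,\mathbb E_U\big[P^\phi_{\mu'}(B)\psi(\phi)\big],\tag{A.1}$$

where $U$ is unconditioned on the right.

In the discrete case, call $g\in G$ *heavy* if $L_{\mu'}(g)>\frac\alpha2L_\nu(g)$. The log is in $G$ and not heavy with probability at most $\frac\alpha2\sum_gL_\nu(g)\pi'(g)\le\frac\alpha2$.

**Replay.** Suppose $D>H_a$. Take $\tau>1/(D-H_a)$ and $N=\lceil M/\alpha\rceil$. By (A.1), the level is at most $M\max_xx(1-x)^N\le\alpha$. For every $\phi$ we have $NP^\phi_\mu(G)\lesssim e^{n-(D-H_a)T}$, so the power tends to one. The exponent of $N$ is at most $1+H_a\tau$.

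**Matching.** Take $\tau>1/D$ and $N=\lceil(2K/\alpha)\ln(2/\alpha)\rceil$. A heavy log goes unreproduced with probability at most $\alpha/2$, so the rule is sound. On $G$ we have $NL_\mu(h_T)\lesssim e^{n-DT}$, so the power tends to one. The exponent is at most $1+H_x\tau$.

**Collisions.** Take $\tau>1/D$. Let $q$ and $q'$ be the vectors of probabilities of the points of $G$ under $P^\phi_\mu$ and $P^\phi_{\mu'}$. Then $\|q\|_2\lesssim e^{-(H_x/2+D)T}\le\alpha e^{-H_xT/2}$.

Let $x(\phi)$ be the $q'$-mass of the heavy points. By (A.1), the probability that the log is heavy and $x(\phi)<\alpha/(4M)$ is at most $\alpha/4$. For large $n$ we have $L_\mu\le\frac\alpha4L_\nu$ on $G$. A heavy point on $\phi$ therefore has $q'_g-q_g\ge q'_g/2$ and $q'_g\ge\alpha/(2K)$. So $x(\phi)\ge\alpha/(4M)$ implies

$$\|q'-q\|_2^2\ge\Delta^2:=\alpha^2/(32KM).$$

Draw a Poisson($s$) number of rollouts, with counts $X_g$. The statistic $\sum_{g\in G}[(X_g-sq_g)^2-X_g]$ has mean $s^2\|q'-q\|_2^2$ and variance at most

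$$2s^2\|q'\|_2^2+4s^3\|q'\|_2\|q'-q\|_2^2 .$$

Take $s$ to be a large constant times $\|q\|_2/\Delta^2+1/\Delta$, and threshold the statistic at $s^2\Delta^2/2$. By Chebyshev's inequality, this distinguishes $q'=q$ from $\|q'-q\|_2\ge\Delta$ with error at most $1/10$. Capping the rollouts at $10s$ adds at most $1/10$. A majority of $O(n)$ repetitions has error at most $\alpha/4$.

The level is thus at most $\alpha/2+\alpha/4+\alpha/4$, and the power tends to one. The exponent is at most $1+(H_a+H_x/2)\tau$.

Letting $\tau$ decrease to its lower limit in each case gives the upper bound $\kappa$. ∎

### Proof of Theorem 2.1: lower bound in the discrete case

If $H_a=0$ or $H_x=0$, then $\kappa=1$ and Remark 2.1 applies. Otherwise fix $0<r<\kappa-1$. Suppose that, along a sequence $\alpha\to0$, there are sound tests with power at least $1/2$ and $N\le e^{(1+r)n}$.

Choose $0<b<\min\{H_a,H_x\}$ so close to its upper limit that $r<\kappa-1$ still holds with $b$ in place of $H_a$. Put

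$$p=\min\{2,H_x/b\}\in(1,2],\qquad\gamma=(H_x-pb)/2\ge0 .$$

Then $H_x-\gamma=\min\{H_x,b+H_x/2\}\ge pb>b$. We can therefore choose $\tau$ with

$$\max\Big\{\frac rb,\frac1D\Big\}<\tau<\min\Big\{\frac{H_x-\gamma}{bD},\frac1{(D-b)_+}\Big\}.\tag{A.2}$$

The quantity $\eta=e^{(r-b\tau)n}$ is exponentially small.

**Step 1: a forged simulator and policy.** For each history $w$ of length less than $T$, draw a secret action $d(w)\sim\pi(\cdot\mid w)$ independently. Let $I(w)$ indicate that $w$ is on $d$. For $v=(w,a)$, put

$$\chi_v=I(w)\big(\mathbb 1\{d(w)=a\}-\pi(a\mid w)\big).$$

Along a history $g$, write $v_j=(g_{j-1},a_j)$ and $\pi_{j,t}=\prod_{j<i\le t}\pi(a_i\mid g_{i-1})$. Telescoping gives, for $k\le t$,

$$I(g_t)=\pi_{k,t}I(g_k)+\sum_{j=k+1}^t\pi_{j,t}\chi_{v_j}.\tag{A.3}$$

Define

$$\ell_t=4\alpha\Lambda_t\mathbb 1\{g_t\in G_t\},\qquad c_t=\ell_t-\mathbb E_\mu[\ell_t\mid g_{t-1},a_t].$$

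The conditional expectation is at most $\ell_{t-1}$. Hence $c_t\ge\ell_t-\ell_{t-1}$, and $c_t=0$ unless $g_{t-1}\in G_{t-1}$. In the latter event, $|c_t|\lesssim e^{Dt-n}$ and $\pi_{j,t}\lesssim e^{-b(t-j)}$. So there is $\theta_n\to0$ such that, for $0\le j\le t$ and $1\le t\le T$,

$$\pi_{j,t}|c_t|\le\frac{e^{z(j,t)+\theta_nn}}{2(T+1)^2},\qquad z(j,t):=Dt-n-b(t-j).\tag{A.4}$$

Let $\mathcal J$ consist of those pairs with $z(j,t)\ge-\theta_nn$. By (A.2), it contains no pair with $j=0$ when $n$ is large. Set

$$Y_j=\sum_{t:(j,t)\in\mathcal J}\pi_{j,t}c_t,\qquad R_d(g)=1+\sum_{j=1}^TY_j\chi_{v_j}.$$

By (A.3) with $k=0$, this is $1+\sum_tI(g_t)c_t$ with the terms outside $\mathcal J$ deleted. By (A.4), the deleted terms total at most $1/2$ in absolute value. If $s\le T$ is the last time at which $g$ is on $d$, then for large $n$

$$R_d(g)\ge\tfrac12+\ell_s-\ell_0\ge\ell_s\ge0.\tag{A.5}$$

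The coefficient of $c_t$ in $R_d$ depends on $g$ only through $(g_{t-1},a_t)$. The partial sums over $t$ thus form a nonnegative martingale under $\mu$, for every choice of actions. Consequently $L_\mu R_d$ is the likelihood of an environment for $T$ steps.

Call a run *marked* if $g_T\in G_T$ and $I(g_T)=1$. Let $\mu_d$ extend this environment by following $\nu$ on marked runs and $\mu$ on all others. Let $\bar\mu_d$ extend it by always following $\mu$. Let $\pi_d$ follow $d$ for $T$ steps, and $\pi$ afterwards.

Under $(\mu_d,\pi_d)$, inequality (A.5) shows that the joint law of $(h,d)$ dominates $4\alpha$ times the following measure: $h$ has law $P$ restricted to $G_T$, and $d$ is conditioned on $I(h_T)=1$. We shall prove:

**Claim.** Uniformly over logs with $h_T\in G_T$, the test's rollouts from $\mu_d$, averaged over this conditioned $d$, are within $o(1)$ in total variation of its rollouts from $\mu$.

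Soundness for each $(\mu_d,\pi_d)$ then gives $\alpha\ge4\alpha(\frac12-o(1))$, a contradiction.

Fix such a log, and write $\mathbb E_d$ for the conditioned expectation. It fixes $d$ on the prefixes of $h_{T-1}$ and leaves its other values independent. Fix also the test's randomness. Each rollout then uses a deterministic policy, which may depend on the earlier rollouts.

**Step 2: the size of the perturbation.** An *edge* is a pair $v=(w,a)$ with $w\in G_{j-1}$ and $1\le j\le T$. Its *base* is $w$ and its *level* is $|v|=j$. For a deterministic policy $\phi$, let

$$y_v=N\,\mathbb E^\phi_\mu\big[\mathbb 1\{v_j=v\}|Y_j|^p\big].$$

For $t\ge j$,

$$\mathbb E^\phi_\mu[\mathbb 1\{v_j=v\}|c_t|]\le2\,\mathbb E^\phi_\mu[\mathbb 1\{v_j=v\}\ell_t]\le8\alpha L_\nu(w)\mathbb 1\{v\text{ on }\phi\}.$$

Together with (A.4), this gives

$$y_v\lesssim\eta\,\mathbb 1\{v\text{ on }\phi\}L_\nu(w)\,e^{(H_x-\gamma)|v|}\exp\big(\max_{\mathcal J}f\big),$$

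where

$$f(j,t)=b\tau n-(H_x-\gamma)j-b(t-j)+(p-1)z(j,t).$$

The function $f$ is affine, and $\mathcal J$ lies within distance $o(n)$ of the triangle $\{j\le t\le\tau n,\ z\ge0\}$. At the vertex $j=t=n/D$, we have $f<0$ by (A.2). The other two vertices have $t=\tau n$ and $j>0$, and there

$$f=-\gamma j+(p-1)\big((D-b)\tau-1\big)n<0 .$$

Hence $\max_{\mathcal J}f\le o(n)$. Since $L_\nu(w)\lesssim e^{-H_x|v|}$, we obtain

$$y_v\lesssim\eta e^{-\gamma|v|}.\tag{A.6}$$

Next let $u\in G_k$. At each level, the bases on $\phi$ that extend $u$ have total $L_\nu$-mass at most $L_\nu(u)\lesssim e^{-H_xk}$. As $H_x=2\gamma+pb$,

$$\sum_{v:\ \text{base extends }u}y_v\,e^{-\gamma|v|-pb(|v|-k)}\lesssim\eta e^{-2\gamma k}.\tag{A.7}$$

The same bound holds for the sum over all edges, with $k=0$.

**Step 3: multiplying by an edge.** A *pattern* is a set $S$ of edges in which no base is a prefix of the log or of the base of another edge. Put

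$$\chi_S=\prod_{v\in S}\chi_v,\qquad\omega(S)=\prod_{v\in S}e^{-\gamma|v|}.$$

For $S\ne\emptyset$ we have $\mathbb E_d\chi_S=0$, because the value of $d$ at any base occurs in only one factor, which is centred.

Let $\mathcal N(S)$ contain all prefixes of $h_{T-1}$ and of the bases in $S$. It has at most $T(|S|+1)$ elements. We expand $\chi_S\chi_v$ for an edge $v=(w,a)$. Below, $c$, $c'$ and $c''$ denote constants of absolute value at most one.

1. *The base $w$ is a prefix of the log, or a proper prefix of a base in $S$.* Then $d$ is determined on all prefixes of $w$ wherever $\chi_S\neq0$. So $\chi_S\chi_v=c\chi_S$.

2. *The base $w$ is not in $\mathcal N(S)$.* At most one $v'\in S$ has a base that is a prefix of $w$, and then $\chi_{v'}\chi_v=c\chi_v$. So $\chi_S\chi_v=c\chi_{S'}$, where the pattern $S'$ is obtained by adding $v$ and removing any such $v'$.

3. *The base $w$ is the base of some $v'\in S$.* Multiplying the two centred indicators gives $\chi_v\chi_{v'}=c\chi_{v'}+c'\chi_v+c''I(w)$. Put $S^\circ=S\setminus\{v'\}$, and let $k$ be the number of proper prefixes of $w$ in $\mathcal N(S^\circ)$. Then $I(w_k)$ is constant wherever $\chi_{S^\circ}\ne0$. Applying (A.3) along $w$, and absorbing this constant in the third term, gives

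$$\chi_S\chi_v=c\chi_S+c'\chi_{S^\circ\cup\{v\}}+\tilde c\,\pi_{k,|v|-1}\chi_{S^\circ}+c''\sum_{l=k+1}^{|v|-1}\pi_{l,|v|-1}\chi_{S^\circ\cup\{v_l\}},$$

with $|\tilde c|\le1$. All the sets on the right are patterns.

Thus $\chi_S\chi_v$ is a sum of at most $T+2$ terms of the form $C(S,v,S')\chi_{S'}$. For every pattern $S'$, the sum over all terms that produce it satisfies

$$\sum_{S,v}\omega(S)\,y_v\,|C(S,v,S')|^p\lesssim\eta\,(|S'|+1)\,\omega(S').\tag{A.8}$$

We check each kind of term.

- In case 1 and the first two terms of case 3, we have $\omega(S)=\omega(S')$ and $w\in\mathcal N(S')$. There are $O(|\mathcal A|T(|S'|+1))$ such terms, and (A.6) bounds each.
- In case 2, we have $v\in S'$, with at most $|\mathcal A|T+1$ choices for $v'$. Moreover, $\omega(S)y_v\lesssim\eta\,\omega(S')$ by (A.6).
- In the third term of case 3, we have $\omega(S)=\omega(S')e^{-\gamma|v|}$ and $|C|\lesssim e^{-b(|v|-k)}$. Fix the last prefix of $w$ in $\mathcal N(S')$, or the absence of one. The sum over $v$ and $v'$ is then $\lesssim\eta\,\omega(S')$ by (A.7). There are at most $T(|S'|+1)+1$ ways to make this choice.
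- In the final sum of case 3, fix $v_l\in S'$. We have $\omega(S)=\omega(S')e^{\gamma l-\gamma|v|}$ and $|C|\lesssim e^{-b(|v|-l)}$. By (A.7), the sum over $v$ and $v'$ is $\lesssim\eta e^{-\gamma l}\omega(S')$.

This proves (A.8), uniformly in $\phi$ and $S'$.

**Step 4: a supermartingale.** Run the test on the black box $\mu$, obtaining rollouts $g^1,\dots,g^N$. Put

$$F_i=\prod_{k\le i}R_d(g^k),\qquad Z_i(S)=\mathbb E_d[F_i\chi_S].$$

Each $Z_i(S)$ is a martingale in $i$, with increment $\sum_jY_j\,\mathbb E_d[F_{i-1}\chi_S\chi_{v_j}]$ evaluated along $g^i$. Initially $Z_0(S)=\mathbb 1\{S=\emptyset\}$.

For $p\in(1,2]$ and a centred random variable $X$, we have $\mathbb E|x+X|^p\le|x|^p+2\mathbb E|X|^p$ (von Bahr and Esseen, 1965). Write $\mathbb E_{i-1}$ for expectation given the earlier rollouts. Applying Hölder's inequality to the sum over $j$ and to the expansions of Step 3 gives

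$$\mathbb E_{i-1}|Z_i(S)|^p\le|Z_{i-1}(S)|^p+\frac{2T(T+2)}N\sum_{v,S'}y_v|C(S,v,S')|^p|Z_{i-1}(S')|^p .$$

Every term here has $|S|\le|S'|+1$. By (A.8), there is therefore a deterministic $\zeta\lesssim\eta$ such that, for all $\lambda\in[1,2]$,

$$\mathbb E_{i-1}\sum_S\lambda^{|S|+1}\omega(S)|Z_i(S)|^p\le\sum_S\Big(1+\frac{(|S|+1)\zeta}N\Big)\lambda^{|S|+1}\omega(S)|Z_{i-1}(S)|^p .$$

Take $\lambda_i=(1+\zeta/N)^{N-i}$, which lies in $[1,2]$ for large $n$. Bernoulli's inequality shows that

$$\Phi_i=\sum_S\lambda_i^{|S|+1}\omega(S)|Z_i(S)|^p$$

is a supermartingale. Hence $\mathbb E\Phi_i\le\Phi_0\le e^\zeta$.

The variable $Z_N(\emptyset)$ is the density of the rollouts from $\bar\mu_d$, averaged over $d$, with respect to those from $\mu$. It has mean one and $p$-th moment at most $e^\zeta\to1$. For $x\ge0$, the function $x^p-1-p(x-1)$ is at least a positive constant times $\min\{|x-1|,|x-1|^2\}$. So $\mathbb E|Z_N(\emptyset)-1|\to0$. This proves the Claim with $\bar\mu_d$ in place of $\mu_d$.

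**Step 5: marked rollouts are rare.** The black boxes $\mu_d$ and $\bar\mu_d$ can be coupled to agree until a rollout is marked. Since $DT\ge n$, we have $L_\mu R_d\lesssim\alpha L_\nu$ on $G_T$. Under $\bar\mu_d$, the probability that rollout $i$, with policy $\phi$, is marked is therefore

$$\lesssim\alpha\,\mathbb E\sum_{g\in G_T\text{ on }\phi}L_\nu(g)\,\mathbb E_d[F_{i-1}I(g)].$$

Apply (A.3), with $k$ the number of proper prefixes of $g$ that are prefixes of the log. The sum over $g$ is then

$$\lesssim\sum_{k=0}^Te^{-H_xk-b(T-k)}Z_{i-1}(\emptyset)+\sum_{l=1}^Te^{-b(T-l)}\sum_vL_\nu(w)|Z_{i-1}(\{v\})|.$$

The inner sum runs over the edges $v=(w,a)$ of level $l$ on $\phi$ for which $\{v\}$ is a pattern. Its weights total at most one. By Jensen's inequality, it is

$$\lesssim\big(e^{-(H_x-\gamma)l}\Phi_{i-1}\big)^{1/p}\le e^{-bl}\Phi_{i-1}^{1/p}.$$

Since $H_x>b$, the whole expression is $\lesssim e^{-bT}\Phi_{i-1}^{1/p}$. Summing over $i$, some rollout is marked with probability $\lesssim N\alpha e^{-bT}\le\eta$. This proves the Claim, and with it the lower bound. ∎

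### A lemma for atomless observations

**Lemma A.1.** Let $x_0$ be atomless under $\mu$, and let $\beta\in(0,1]$. Let $B_t$ be sets of histories of length $t$, closed under taking prefixes. Suppose that the measure $Q_t=\beta P(h_t\in\cdot\cap B_t)$ satisfies $Q_t\le L_\mu$ for every $t$.

Then there are a law $P'\ge\beta P(\cdot\cap\{h_t\in B_t\text{ for all }t\})$ and random pairs $(\mu_J,\pi_J)$ with the following property. For any test with finite $m$ and $N$, the joint law of the log and rollouts under $(\mu_J,\pi_J)$ converges in total variation, as $J\to\infty$, to that obtained with episodes from $P'$ and black box $\mu$.

*Proof.* We construct a random *world*, which assigns an observation to every finite action sequence, including the empty one. Draw $h^\circ\sim P$, and toss a coin that shows heads with probability $\beta$. An action sequence of length $t$ is *planted* if the coin shows heads, the sequence agrees with $h^\circ$, and $h_t^\circ\in B_t$. Prefixes of planted sequences are planted.

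Assign $x_t^\circ$ to a planted sequence. For any other sequence, draw the last observation from its conditional law under the measure $L_\mu-Q_t$, given the actions and the observations already assigned to the prefixes.

Every fixed action sequence then produces a history with law $L_\mu$. To see this, assume it for length $t-1$. Planted outcomes contribute $Q_t$. The remaining outcomes have, before their last observation, the corresponding marginal of $L_\mu-Q_t$. They therefore contribute $L_\mu-Q_t$. The same argument covers $t=0$.

Summing over action sequences, any policy run in a fresh world has its law under $\mu$. Let $P'$ be the law of the history that the world produces under the actions of $h^\circ$. It has the stated lower bound.

Now draw $J$ independent copies of the world, each with its $h^\circ$. Let $\mu_J$ choose one copy uniformly at the start of each run. The initial observations of the copies are almost surely distinct. So a policy $\pi_J$ can identify the copy from $x_0$ and play the actions of its $h^\circ$. With probability at least $1-(m+N)^2/J$, all logged episodes and rollouts use distinct copies. Conditionally on this event, they have exactly the required joint law. ∎

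### Proof of Theorem 2.1: lower bound in the atomless case

By Remark 2.1 we may assume $H_a>0$. Fix $0<s\le1$ with $sD<H_a$. Then $\sup_t\pi(h_t)\Lambda_t^s$ is almost surely finite. Choose $C\ge1$ such that it is at most $C$ with probability at least $3/4$.

For a budget $N\ge1$, put $W=CN^{1-s}$ and

$$B_t=\big\{h_t:\ \pi(h_i)\min\{\Lambda_i,N\}\le W\text{ for all }i\le t\big\}.$$

Since $\min\{\Lambda,N\}\le\Lambda^sN^{1-s}$, the log lies in every $B_t$ with probability at least $3/4$. With $\beta=1/(2W)$, the following inequality of measures holds on $B_t$:

$$\beta\pi L_\nu\le\tfrac12\max\{L_\mu,L_\nu/N\}\le\frac{NL_\mu+L_\nu}{N+1}=L_{\tilde\mu}.$$

Here $\tilde\mu$ is the mixture from the proof of Remark 2.1. Apply Lemma A.1 to $\tilde\mu$. All $N$ of its rollouts come from $\mu$ with probability at least $1/e$. A sound test with power at least $1/2$ therefore satisfies

$$\alpha\ge\frac\beta e\Big(\frac12-\frac14\Big)=\frac1{8eCN^{1-s}}.$$

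If $D<H_a$, take $s=1$. Then no finite budget suffices for small $\alpha$. Otherwise, let $s$ increase to $H_a/D$. This gives the exponent $D/(D-H_a)=\kappa$, which is infinite when $D=H_a$. ∎

### Proof of Corollary 2.1

Fix the second black box to be $\nu$, and reject the first whenever it receives weight at most $\alpha$. The first has prior probability $1/2$, so honesty makes this test $2\alpha$-sound. Now apply Theorem 2.1. ∎

### Proof of Theorem 2.2

Condition (2.1) says that $P\le L_\mu$ on histories of every length. Apply Lemma A.1 with $\beta=1$ and with $B_t$ containing all histories. Then $P'=P$. Each pair $(\mu_J,\pi_J)$ is rejected with probability at most $\alpha$, and letting $J\to\infty$ bounds the power by $\alpha$.

If (2.1) fails, there is a set $B$ of histories, all with the same finite action sequence, such that $P(B)\ge L_\mu(B)+2\delta$ for some $\delta>0$. Run that action sequence in the black box. Reject if the frequency of $B$ in the log exceeds its simulated frequency by more than $\delta$.

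For every environment and policy, $P^{\pi'}_{\mu'}(B)\le L_{\mu'}(B)$. This remains true for a controller that knows all outcomes in advance. By Hoeffding's inequality, both errors are at most $\alpha$ for some $m=N=O(\delta^{-2}\ln(1/\alpha))$. ∎

### Proof of Corollary 2.2

Let $P$ be the law of the logged episodes. Every simulator in the class satisfies (2.1), because $\Lambda_t\le|\mathcal A|^t=1/\pi(h_t)$. Apply Lemma A.1 independently to each one, with $P'=P$.

All initial observations in all the pools are almost surely distinct, so a single policy serves every forged simulator. In the limit $J\to\infty$, the log and rollouts have the same law as in the original problem, whichever forged simulator is true. The coverage guarantee thus gives

$$\mathbb E\,\xi(C)=\sum_\mu\xi(\mu)\Pr(\mu\in C)\ge1-\alpha.\qquad∎$$

### Proof of Proposition 4.1

Draw $d$ and define $\pi_d$ as in Step 1, for the given $T$. Let the forged simulator follow $\mu$ for $T$ steps. Afterwards it follows $\nu$ if the history is on $d$, and $\mu$ otherwise. Averaged over $d$, the law of its log under $\pi_d$ is within $\Delta_T$ of $P$.

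Given the log, couple its rollouts with those of $\mu$ until one is on $d$ at time $T$. Rollouts from $\mu$ are independent of $d$ given the log. Such a rollout shares exactly $k$ proper prefixes with $h_T$ with probability at most $\rho^{k-1}$. It is then on $d$ with probability at most $\rho^{T-k}$. Summing over $k=0,\dots,T$ and over the $N$ rollouts, the coupling fails with probability at most $N(T+1)\rho^{T-1}$. Soundness for the forged pairs gives the result. ∎
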